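# Adversarial Bandits With Few and Imperfect Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for the adversarial $K$-armed bandit problem attain regret of order $\sqrt{KT}$ by drawing a fresh, unbiased random action in each of $T$ rounds. We study how much of this randomness is needed. We give an explicit polynomial-time algorithm that attains regret $\tilde O(\sqrt{KT})$ against any oblivious adversary using $O(\log T(\log\log T)^2)$ random bits in total, with no hardness assumption. The guarantee extends to Santha–Vazirani bits whose biases are chosen with knowledge of the losses. We then consider a learner whose only randomness is one $b$-bit string of min-entropy $k$. We prove that the minimax expected positive part of its regret is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{KT(1+b-k)}+T\sqrt{K/2^k}\Big\}\Big).$$
In particular, the threshold for near-optimal regret is about $\log_2T$ fair bits, with no additional term in $K$. Both upper bounds rest on a variant of exponential weights that earns negative regret whenever its weights move, on any time scale. This gain replaces the martingale cancellation in the usual analysis.

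## 1 Introduction

A learner that must act against arbitrary losses has to randomize, since every deterministic algorithm suffers linear regret. Under bandit feedback, randomization serves two purposes. It makes the next action unpredictable, and it makes the observed losses representative of the unobserved ones. Exp3 and its successors (Auer et al., 2002; Audibert and Bubeck, 2009) achieve both by sampling every action afresh from a known distribution.

Actual systems often expand a short seed, or read a physical source whose distribution is unknown. The classical remedy in offline computation is to run the algorithm on many candidate seeds and take a vote. A bandit learner cannot do this: it acts once, and never sees the feedback that another seed would have produced. This raises two questions. How many random bits does a bandit algorithm need, and how good must they be?

In this paper, we answer both questions for oblivious adversaries, up to logarithmic factors in the regret. We first show that low entropy and a large entropy deficiency each force regret (Section 4). We then develop an algorithm whose analysis is deterministic once its coins sample the losses accurately on every time interval (Section 5). This condition consists of polynomially many linear tests, so explicit generators with nearly logarithmic seed satisfy it. With a different choice of coins, the same algorithm matches our lower bounds for every seed length and min-entropy.

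### 1.1 Motivating example: allocating treatments with a biased coin

Suppose that a study assigns one of two treatments to each patient by reading one fresh bit. Let the loss vectors alternate between $(1,0)$ and $(0,1)$, so that the treatments are equally good overall. With fair bits, the expected regret over an even horizon is zero. If each bit leans toward the worse treatment with probability $(1+\gamma)/2$, it is $\gamma T/2$.

No function of such bits is guaranteed to be nearly unbiased (Santha and Vazirani, 1986), so the coin cannot simply be repaired. We will see that regret $\tilde O(\sqrt{KT})$ is nevertheless attainable for every fixed $\gamma<1$, after reading only $\tilde O(\log T)$ of these bits.

## 2 Related Work

With unlimited fair bits, the minimax expected regret is $\Theta(\sqrt{KT})$ (Auer et al., 2002; Audibert and Bubeck, 2009). Gerchinovitz and Lattimore (2016) proved high-probability lower bounds, from which the dependence on $b-k$ in our lower bound follows.

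To our knowledge, the best previous bounds on the seed length come from general derandomization tools. Applying the generator of Nisan (1992) to a finite-precision Exp3 uses $O(K\log^2T)$ bits. Bandit algorithms with polylogarithmic memory avoid the factor $K$, but the guarantee of Braverman et al. (2026) for arbitrary losses grows as $T^{2/3}$. A logarithmic seed follows from Impagliazzo and Wigderson (1997) under an unproved circuit lower bound. The nonconstructive argument of Newman (1991) takes a union bound over all $KT$ losses, and gives $KT2^{-k/2}$ where we obtain $\sqrt K\,T2^{-k/2}$.

For estimating a single fixed mean, the role of scarce or weak randomness is described by the theory of samplers (Canetti et al., 1995; Zuckerman, 1997). Our entropy lower bound adapts the argument of Canetti et al., which alters entries that a set of seeds never reads. Related questions have been studied for differential privacy (Dodis et al., 2012) and adaptive data analysis (Cohen et al., 2026).

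Our update modifies the mixing of past posteriors of Bousquet and Warmuth (2002) by averaging square roots of past weights. Negative terms for movement between consecutive rounds are familiar from optimistic mirror descent (Rakhlin and Sridharan, 2013), and Agarwal et al. (2017) use negative regret to pay for large importance weights. We need a negative term that controls movement at all lags simultaneously. The optimistic bias in our loss estimates comes from Exp3.P (Auer et al., 2002).

## 3 Formulation

Let $T\ge K\ge2$. The adversary fixes a table $\ell\in[0,1]^{T\times K}$ in advance. In round $t$, the learner plays an arm $A_t$ and observes only $\ell_{t,A_t}$. The arm is a deterministic function of past observations and a seed in $\{0,1\}^b$. The regret is
$$\mathrm{Reg}=\sum_{t=1}^T\ell_{t,A_t}-\min_i\sum_{t=1}^T\ell_{t,i}.$$

**Definition 1 (Weak source).** For integers $0\le k\le b$, a $(b,k)$-source is a distribution on $\{0,1\}^b$ that gives every string probability at most $2^{-k}$. Its deficiency is $g=b-k$.

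Equivalently, its likelihood ratio to fair bits is at most $2^g$. Every such source is a mixture of uniform distributions on $2^k$ strings (Chor and Goldreich, 1988). The learner knows $b$ and $k$, but the source is unknown and may depend on $\ell$. We study
$$\mathcal R(K,T,b,k)=\inf_{\text{algorithms}}\ \sup_{\ell,\ \text{source}}\ \mathbb E[\mathrm{Reg}_+],\qquad \mathrm{Reg}_+=\max(\mathrm{Reg},0).$$
The positive part prevents gains on some seeds from concealing failures on others. All our upper bounds also apply to $\mathbb E[\mathrm{Reg}]$. Throughout, $c$ and $C$ denote positive absolute constants.

## 4 Lower bounds under limited randomness

A learner with small regret rarely visits an arm that looks bad. The adversary can therefore improve that arm on most rounds without being noticed by a large group of seeds. This gives the first bound below. The proof is in Section C.1.

**Lemma 1.**

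(a) $\mathcal R\ge \frac T8\min\{1,\sqrt{(K-1)/2^k}\}$.

(b) $\mathcal R\ge c\min\{T,\sqrt{KT(1+g)}\}$.

(c) Every algorithm has $\mathbb E[\mathrm{Reg}]\ge\frac T6\min\{1,K/2^k\}$ for some table and source.

## 5 Learning with few random bits

To see the difficulty, take $K=2$ and suppose that the coins estimate the loss on every interval $I$ to within about $\sqrt{|I|}$. The sampling rates of Exp3 can change by a constant factor about $\sqrt T$ times, at moments that depend on the coins. Adding the errors of the resulting intervals gives only $T^{3/4}$. Independent coins make these errors cancel. We instead arrange that every change of rate earns enough negative regret to pay for the error it causes.

**The algorithm.** Let $J$ be the power of two with $\log_2T+1\le J<2(\log_2T+1)$. Choose parameters
$$1/T\le\beta\le 1/(2K),\qquad 0<\eta\le\beta/(256J^2).$$
For lags $h\in H=\{1,2,4,\dots,2^{J-1}\}$, put $a_h=1/(4Jh)$, and let $a_*=1-\sum_ha_h\ge3/4$.

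The coins are two sequences $u,v\in[m]^T$, where $m=J4^J$. For each *level* $p\in\{1,\frac12,\dots,2^{1-J}\}$, fix $2/p$ subsets of $[m]$, called *slots*, each of density $p/(4J)$. The densities sum to $1/2$, so we take all slots to be disjoint. There are fewer than $8T^2$ slots.

Let $x_t$ be uniform on the arms for $t\le1$. Round $t$ proceeds as follows.

1. Set $\bar x_t=(1-K\beta)x_t+\beta\mathbf 1$.
2. An arm $j$ that already has a level $p$ keeps its level and slot if $p/2\le\bar x_{t,j}\le4p$. All other arms release any slot they hold. Each of them then takes the level with $p\le\bar x_{t,j}<2p$ and the first free slot at that level. Let $q_{t,j}$ be the density of arm $j$'s slot, and let $Q_t=\sum_jq_{t,j}$.
3. Let $Z_{t,j}$ indicate that $u_t$ lies in arm $j$'s slot. If some $Z_{t,j}=1$, play $j$. Otherwise use $v_t$ and inverse transform sampling to draw from $r_t=(\bar x_t-q_t)/(1-Q_t)$, and discard the feedback.
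4. Set $c_{t,j}=(\ell_{t,j}Z_{t,j}-\beta)/q_{t,j}$. With coordinatewise operations, update
$$y_t=\frac{x_te^{-\eta c_t}}{\langle x_t,e^{-\eta c_t}\rangle},\qquad z_t=a_*\sqrt{y_t}+\sum_{h\in H}a_h\sqrt{x_{t+1-h}},\qquad x_{t+1}=\frac{z_t^2}{\|z_t\|_2^2}.\tag{1}$$

Every arm at level $p$ has $\bar x_{t,j}\ge p/2$. Hence the current levels sum to at most $2$, and a free slot always exists. The rules also give
$$p\ge\beta/2,\qquad q_{t,j}\ge\frac{\beta}{8J},\qquad x_{t,j}\le8p=32Jq_{t,j},\qquad q_{t,j}\le\frac{\bar x_{t,j}}4.\tag{2}$$
An *epoch* of an arm lasts from one level assignment until just before the next.

**Negative regret from movement.** For a sequence $f$ in a metric space and an interval $I$, define
$$\mathrm{Var}_I(f)=\max_{t_0<\dots<t_n\in I}\ \sum_{l=1}^n d(f_{t_l},f_{t_{l-1}})^2.$$
Let $V(I)=\sum_j\mathrm{Var}_I(\sqrt{x_{\cdot,j}})$ and $V=V([T])$. Let $W_i=\mathrm{Var}_{[T]}(x_{\cdot,i})$, computed in the metric $\rho(x,x')=\min\{1,|\ln(x/x')|\}$. The next lemma is our main tool.

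**Lemma 2.** For any vectors $c_t$ with $\eta c_{t,j}\ge-1$, the update (1) satisfies, for every arm $i$,
$$\sum_t\big(\langle x_t,c_t\rangle-c_{t,i}\big)\le\frac{2\ln K}{\eta}+\eta\sum_t\langle x_t,c_t^2\rangle-\frac{V+W_i}{100J^2\eta}.$$

The same quantities control how often the sampling rates change.

**Lemma 3.** Arm $i$ has at most $1+3W_i$ epochs. The levels of all epochs that meet an interval $I$ sum to at most $4+16V(I)$.

We separate the sampling errors into three terms for the learner and one for the comparator:
$$N_1=\sum_t\big(\ell_{t,A_t}-\langle\bar x_t,\ell_t\rangle\big),\qquad N_2=\sum_{t,j}\frac{x_{t,j}}{q_{t,j}}(q_{t,j}-Z_{t,j})\ell_{t,j},$$
$$N_3=\beta\sum_{t,j}\frac{Z_{t,j}-q_{t,j}}{q_{t,j}},\qquad D_i=\sum_t\frac{(Z_{t,i}-q_{t,i})\ell_{t,i}-\beta}{q_{t,i}}.$$

**Proposition 1.** Let $i$ be a best arm. For every choice of $u$ and $v$,
$$\mathrm{Reg}\le\frac{2\ln K}\eta+34J\beta KT+N_1+N_2+N_3+D_i-\frac{V+W_i}{100J^2\eta}.$$

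These three statements are proved in Section B.

**Explicit coins.** Let $\pi_t=Z_t+(1-\sum_jZ_{t,j})r_t$ be the distribution that Step 3 aims to sample. It does not depend on $v$.

**Definition 2 (Regular coins).** For $L\ge1$, the coins are $L$-regular for $\ell$ if two conditions hold. First, for every slot $B$ of density $q$, every interval $I$, and every $y$ that is a column of $\ell$ or the all-ones vector,
$$\Big|\sum_{t\in I}y_t\big(\mathbf 1\{u_t\in B\}-q\big)\Big|\le\sqrt{Lq|I|}+L.\tag{3}$$
Second,
$$\sum_t\big(\ell_{t,A_t}-\langle\pi_t,\ell_t\rangle\big)\le1+\sqrt{LT}+L.\tag{4}$$

The tests (3) do not refer to the state of the algorithm. Given $u$, condition (4) is one further linear test.

**Proposition 2.** Let $T\ge4K$, $\beta=1/(2\sqrt{KT})$ and $\eta=\beta/(C_1J^4L)$, where $C_1$ is a sufficiently large constant. If the coins are $L$-regular, then $\mathrm{Reg}\le CJ^5L\sqrt{KT}$.

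**Theorem 1.** For every $\delta\in(0,1/2)$, there is an explicit algorithm that uses $O(\log(T/\delta)(\log\log(T/\delta))^2)$ fair bits and, for every table, satisfies
$$\mathrm{Reg}\le C\sqrt{KT}\,\log^5T\,\log(T/\delta)$$
with probability at least $1-\delta$. For every fixed $\epsilon\in(0,1)$, there is also one that uses $O(\epsilon^{-1}\log T)$ bits and has regret $O_\epsilon(T^\epsilon\sqrt{KT})$ with probability at least $1-1/T$. Both run in polynomial time.

As is usual for exponential weights, running time counts real arithmetic operations, including square roots and exponentials. Sections C.2 and C.3 contain the proofs.

**Minimax rate.** For weak sources, we store a pair $(u,v)$ for each seed in a lookup table. The costly term is $D_i$, whose increments are large. Lemmas 2 and 3 pay for a union bound over the epochs of arm $i$. It then suffices to control $D_i$ uniformly over one column of $\ell$, which saves a factor $\sqrt K$ over a union bound on the whole table. We prove the resulting characterization in Section C.4.

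**Theorem 2.** Let $\Phi=\min\{T,\sqrt{KT(1+b-k)}+T\sqrt{K/2^k}\}$. For all $T\ge K\ge2$ and $0\le k\le b$,
$$c\,\Phi\le\mathcal R(K,T,b,k)\le C\,\Phi\log^6T.$$

## 6 Examples

### 6.1 A short fair seed

Take $b=k$. By Theorem 2, $\lceil\log_2T\rceil$ bits give $\mathbb E[\mathrm{Reg}_+]=\tilde O(\sqrt{KT})$. Conversely, Lemma 1(a) shows that a guarantee $\mathbb E[\mathrm{Reg}_+]\le A\sqrt{KT}<T/8$ requires at least $\log_2T-2\log_2A-7$ bits.

### 6.2 Adversarially biased bits

In a $\gamma$-Santha–Vazirani source, each bit takes either value with conditional probability at most $(1+\gamma)/2$. Doron et al. (2023) showed that such sources can be condensed deterministically. We use the version of Goodman, Li and Zuckerman (2024, Corollary 1), which states the following.

For each constant $\alpha>0$ there are a constant $C_\alpha$ and an explicit map on $s$ blocks of $n$ bits. If every block has min-entropy at least $\alpha n$ given the preceding blocks, the output has at least $0.99\alpha ns$ bits. It is within $2^{-n}$ in total variation of a source with deficiency at most $C_\alpha n$.

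**Corollary 1.** Fix $\gamma<1$. An explicit polynomial-time algorithm reads $O_\gamma(\log T(\log\log T)^2)$ bits and has $\mathbb E[\mathrm{Reg}_+]=O_\gamma(\sqrt{KT}\log^6T)$ for every table and every $\gamma$-Santha–Vazirani source.

The proof is in Section C.3.

## 7 Discussion

We have determined, up to logarithmic factors, how bandit regret depends on the amount and quality of the learner's randomness. The restriction to oblivious adversaries is essential. Against an unrestricted opponent who reacts to past actions, even matching pennies requires entropy linear in $T$ (Gossner and Vieille, 2002).

Some finer questions remain. We have not optimized the logarithmic factors. The lookup table in Theorem 2 comes from the probabilistic method, although it has polynomial size when $b=O(\log T)$. Finally, Lemma 1(a) uses the positive part of the regret. For signed expected regret $\tilde O(\sqrt{KT})$ in the sublinear regime, Lemma 1(c) and Theorem 2 place the required number of fair bits between $\frac12\log_2(KT)-O(\log\log T)$ and $\lceil\log_2T\rceil$. We do not determine the leading constant for that criterion.

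## A Proof of basic lemmas

We collect three tools. They are versions of the Rademacher–Menshov dyadic argument, the integral estimate of Young (1936), and the sampling argument of Newman (1991).

For real sequences, $\sqrt{\mathrm{Var}_I}$ is a seminorm bounded by the total variation. Also, $\mathrm{Var}_I$ is superadditive over intervals that share at most an endpoint. Write $\|w\|_I=\max_{t\in I}|w_t|+\sqrt{\mathrm{Var}_I(w)}$.

**Lemma 4.** In any metric space, $\mathrm{Var}_{[T]}(f)\le8J^2\sum_{h\in H}a_h\sum_{t=h+1}^Td(f_t,f_{t-h})^2$.

**Lemma 5.** Let $\mu$ be a nonnegative measure on an interval $I\subseteq[T]$. If $|\sum_{t\in I'}\xi_t|\le\sqrt{\mu(I')}$ for every subinterval $I'$, then for every real sequence $w$,
$$\Big|\sum_{t\in I}w_t\xi_t\Big|\le10J\|w\|_I\sqrt{\mu(I)}.$$

**Lemma 6.** Let $\omega_s$, $s\in\{0,1\}^b$, be i.i.d. Let $\{X_\theta\}_{\theta\in\Theta}$ be a finite family of functions with $\mathbb Ee^{X_\theta(\omega_s)}\le1$. With probability greater than $2/3$, every $\theta$ and every $(b,k)$-source $P$ satisfy
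$$\mathbb E_{s\sim P}[X_\theta(\omega_s)_+]\le g+3+2^{-k}\ln|\Theta|.$$

### A.1 Proof of Lemma 4

Fix a shift $s\in\{0,\dots,2^{J-1}-1\}$. Call $[t-h,t]$ aligned if $h\in H$ and $t\equiv s\pmod h$. Each interval $[t_{l-1},t_l]$ is a concatenation of at most $2J$ aligned intervals, and different $l$ use different ones. The triangle and Cauchy–Schwarz inequalities give
$$\mathrm{Var}_{[T]}(f)\le2J\sum_{[t-h,t]\subseteq[1,T]\text{ aligned}}d(f_t,f_{t-h})^2.$$
Average over $s$. Each $[t-h,t]$ is aligned with probability $1/h=4Ja_h$. ∎

### A.2 Proof of Lemma 5

Normalize so that $\|w\|_I=1$. Define $w^{(n)}$ by holding the first value of $w$ until $w$ differs from it by more than $2^{-n}$, then holding the new value, and so on. This sequence is within $2^{-n}$ of $w$ and has at most $4^n$ jumps. Set $w^{(-1)}=0$.

The difference $w^{(n)}-w^{(n-1)}$ is bounded by $3\cdot2^{-n}$ and is constant on each of at most $3\cdot4^n$ intervals. By Cauchy–Schwarz, its inner product with $\xi$ is at most $6\sqrt{\mu(I)}$ in absolute value. The remainder $w-w^{(J)}$ contributes at most $2^{-J}\sqrt{T\mu(I)}\le\sqrt{\mu(I)}$. Summing over $0\le n\le J$ gives the factor $6J+7\le10J$. ∎

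### A.3 Proof of Lemma 6

It suffices to consider uniform distributions on sets $S$ of $M=2^k$ seeds. There are at most $(e2^g)^M$ such sets. For fixed $S$ and $\theta$, independence gives $\mathbb E\exp(\sum_{s\in S}X_\theta(\omega_s)_+)\le2^M$. By Markov's inequality and a union bound, the probability that some sum exceeds $M(g+3)+\ln|\Theta|$ is at most $(2/e^2)^M<1/3$. ∎

## B Proof of key inequalities

### B.1 Proof of Lemma 2

Define the two Jensen gaps
$$G_t=-\ln\|z_t\|_2^2,\qquad \Psi_t=\ln z_{t,i}-a_*\ln\sqrt{y_{t,i}}-\sum_ha_h\ln\sqrt{x_{t+1-h,i}}.$$
We first show that they dominate the movement of the weights.

The vector $z_t$ is an average of unit vectors, so the variance identity gives
$$\sum_ha_h\|\sqrt{x_{t+1-h}}-z_t\|_2^2\le1-\|z_t\|_2^2\le G_t.$$
Every unit vector $w$ satisfies $\big\|w-z_t/\|z_t\|_2\big\|_2\le2\|w-z_t\|_2$. Hence
$$\sum_ha_h\|\sqrt{x_{t+1-h}}-\sqrt{x_{t+1}}\|_2^2\le4G_t.\tag{5}$$

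Let $\psi(r)=r-1-\ln r$, which is at least $\rho(r,1)^2/e$. The ratios $\sqrt{y_{t,i}}/z_{t,i}$ and $\sqrt{x_{t+1-h,i}}/z_{t,i}$ have weighted mean one. Therefore $\Psi_t$ is the weighted mean of $\psi$ at these ratios, and
$$\sum_ha_h\,\rho\big(\sqrt{x_{t+1-h,i}},z_{t,i}\big)^2\le e\Psi_t.$$
Since $\ln x_{t+1,i}=2\ln z_{t,i}+G_t$, we have
$$\rho(x_{t+1-h,i},x_{t+1,i})\le2\rho\big(\sqrt{x_{t+1-h,i}},z_{t,i}\big)+\min(1,G_t).$$
Squaring and using $\sum_ha_h\le1/4$ yields
$$\sum_ha_h\,\rho(x_{t+1-h,i},x_{t+1,i})^2\le8e\Psi_t+G_t/2.\tag{6}$$
Lemma 4, together with (5) and (6), gives
$$V+W_i\le J^2\sum_t(36G_t+64e\Psi_t)\le100J^2\sum_t(G_t+2\Psi_t).\tag{7}$$

We now show that the gaps are subtracted from the regret. Put $\lambda_t=\ln(Kx_{t,i})$, so that $\lambda_t\le\ln K$ always and $\lambda_t=0$ for $t\le1$. The definitions imply
$$a_*\ln\frac{y_{t,i}}{x_{t,i}}+G_t+2\Psi_t=a_*(\lambda_{t+1}-\lambda_t)+\sum_ha_h(\lambda_{t+1}-\lambda_{t+1-h}).$$
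A difference at lag $h$ telescopes over $t=1,\dots,T$ to at most $h\ln K$. Since $\sum_hha_h=1/4$, the right side sums to at most $(a_*+\frac14)\ln K\le2a_*\ln K$.

The inequality $e^{-s}\le1-s+s^2$ for $s\ge-1$ gives
$$\ln\frac{y_{t,i}}{x_{t,i}}\ge\eta\big(\langle x_t,c_t\rangle-c_{t,i}\big)-\eta^2\langle x_t,c_t^2\rangle.$$
Substitute this bound, divide by $a_*\eta$, and apply (7) with $a_*\le1$. ∎

### B.2 Proof of Lemma 3

Suppose that an epoch of arm $j$ at level $p$ starts at time $s$, and the next starts at $s'$. Then $\bar x_{s,j}\in[p,2p)$ and $\bar x_{s',j}\notin[p/2,4p]$. So $\bar x_{\cdot,j}$ changes by a factor greater than $2$, and therefore so does $x_{\cdot,j}$. Each such pair contributes at least $(\ln2)^2>1/3$ to $W_j$. This proves the first claim.

The map $w\mapsto\sqrt{(1-K\beta)w^2+\beta}$ is 1-Lipschitz, so
$$|\sqrt{x_{s',j}}-\sqrt{x_{s,j}}|\ge|\sqrt{\bar x_{s',j}}-\sqrt{\bar x_{s,j}}|\ge\sqrt p/4.$$
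The epochs with $s,s'\in I$ thus have total level at most $16V(I)$. Every other epoch meeting $I$ contains an endpoint of $I$, and the levels at each endpoint sum to at most $2$. ∎

### B.3 Proof of Proposition 1

We have the identity
$$\mathrm{Reg}=N_1+\sum_t\langle\bar x_t-x_t,\ell_t\rangle+\sum_t\langle x_t,\ell_t-c_t\rangle+\sum_t\big(\langle x_t,c_t\rangle-c_{t,i}\big)+D_i.$$
The first sum is at most $\beta KT$. By (2), the second is at most $N_2+32J\beta KT$.

Since $c_{t,j}\ge-8J$, Lemma 2 applies to the third sum. Using $(\ell Z-\beta)^2\le Z+\beta^2$, the bounds (2) and $\eta\le\beta/(256J^2)$, we obtain
$$\eta\sum_t\langle x_t,c_t^2\rangle\le32J\eta\sum_{t,j}\frac{Z_{t,j}+\beta^2}{q_{t,j}}\le N_3+2\beta KT.$$
Adding these bounds proves the claim, because $J\ge2$. ∎

## C Proof of regret bounds

### C.1 Proof of Lemma 1

Write $M=2^k$. For parts (a) and (c), use the uniform source on any $M$ seeds.

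**(a)** Suppose that an algorithm guarantees $\mathbb E[\mathrm{Reg}_+]\le R<T/8$. Give arm 1 loss $1/2$ and every other arm loss $1$ in all rounds. Some arm $j\ne1$ is then played at most $2R/(K-1)$ times on average.

Let $n\le M$ be the largest integer with $2Rn/(K-1)\le T/4$. Then $n\ge1$. The $n$ seeds that play $j$ least often do so within a common set $U$ of at most $T/4$ rounds.

Change the loss of arm $j$ to zero outside $U$. By induction on the round, these seeds receive the same feedback as before. Each loses at least $T/2$, while arm $j$ loses at most $T/4$. Thus $R\ge nT/(4M)$, which forces $n<M$. Maximality now gives $2n\ge n+1>(K-1)T/(8R)$, and hence $R^2\ge(K-1)T^2/(64M)$.

**(b)** Theorem 1 of Gerchinovitz and Lattimore (2016) gives constants $c_0,C_0>0$ with the following property. For any integer $n\ge4$ with $T\ge C_0Kn$, every algorithm has a table on which $\mathbb P(\mathrm{Reg}\ge c_0\sqrt{KTn})\ge2^{-n}$.

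If $T\ge4C_0K$, apply this result with a uniform seed and $n=\max\{4,\min\{g,\lfloor T/(C_0K)\rfloor\}\}$. When $n\le g$, the uniform distribution on the bad seeds is a $(b,k)$-source, which gives the claim. Otherwise $g<n=4$, and the uniform source gives the claim.

If $T<4C_0K$, use the lower bound $\frac1{20}\min\{\sqrt{KT},T\}$ on expected regret of Auer et al. (2002).

**(c)** Let $K'$ be the largest even integer at most $\min\{K,2M\}$. Choose a probability vector $\tau$ with $K'$ nonzero coordinates, each an odd multiple of $1/(2M)$.

Build the table round by round. Earlier rows determine the fraction $f_{t,j}$ of seeds that play $j$ in round $t$. Set $\ell_{t,j}=\mathbf 1\{f_{t,j}>\tau_j\}$. Then
$$\langle f_t-\tau,\ell_t\rangle=\tfrac12\|f_t-\tau\|_1\ge K'/(4M).$$
The best arm does at least as well as $\tau$, and $K'\ge\frac23\min\{K,2M\}$. ∎

### C.2 Proof of Proposition 2

**The comparator.** Consider an epoch $I$ of arm $i$ with slot density $q$. By (3) and the inequality $\sqrt{Lq|I|}\le\beta|I|+Lq/(4\beta)$, it contributes at most $L/(4\beta)+L/q\le9JL/\beta$ to $D_i$. Lemma 3 gives
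$$D_i\le18JL\sqrt{KT}\,(1+3W_i).\tag{8}$$

**Splitting into phases.** Since $\bar x_t=q_t+(1-Q_t)r_t$, condition (4) implies $N_1\le1+\sqrt{LT}+L+N_1'$, where
$$N_1'=\sum_{t,j}(Z_{t,j}-q_{t,j})\big(\ell_{t,j}-\langle r_t,\ell_t\rangle\big).$$
Greedily partition $[T]$ into maximal intervals $F$ with $V(F)\le1$, called phases. Extending any phase other than the last by one round makes its variation exceed $1$. By superadditivity, there are at most $1+V$ phases.

Fix a phase $F$, and index by $e$ the epochs that meet it. Let $j_e$, $p_e$ and $q_e$ be the arm, level and slot density of epoch $e$. Let $I_e$ be its intersection with $F$, and put $V_e=\mathrm{Var}_{I_e}(\sqrt{x_{\cdot,j_e}})$. By Lemma 3 and (2),
$$\sum_ep_e\le20,\qquad\sum_eV_e\le1,\qquad\sum_e|I_e|\le KT,\qquad\sum_e\frac1{p_e}\le\frac{80}{\beta^2}=320KT.\tag{9}$$

**Variation of the weights.** We claim that
$$\sum_j\|r_{\cdot,j}\|_F\le54.\tag{10}$$
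Comparing with the first round of $F$ gives $\sum_j\max_F\bar x_{\cdot,j}\le2+2V(F)\le4$. Cauchy–Schwarz then gives
$$\sum_j\sqrt{\mathrm{Var}_F(\bar x_{\cdot,j})}\le2\sum_j\sqrt{\max_F\bar x_{\cdot,j}\cdot\mathrm{Var}_F(\sqrt{x_{\cdot,j}})}\le4.$$
The total variations of the $q_{\cdot,j}$ on $F$ sum to at most $2\sum_eq_e\le5$. Hence $1/(1-Q_t)$, which lies in $[1,4/3]$, has total variation at most $9$. The product rule
$$\sqrt{\mathrm{Var}(ff')}\le\max|f|\sqrt{\mathrm{Var}(f')}+\max|f'|\sqrt{\mathrm{Var}(f)}$$
bounds the left side of (10) by $\frac43(4+4+5)+4\cdot9\le54$.

Also, $x_{t,j_e}\le8p_e$ on $I_e$, so
$$\|x_{\cdot,j_e}/q_e\|_{I_e}\le\frac{8p_e+2\sqrt{8p_eV_e}}{q_e}\le CJ\sqrt{1+V_e/p_e}.\tag{11}$$

**The error within a phase.** Put mass $\mu_e(\{t\})=Z_{t,j_e}+q_e$ on each $t\in I_e$. For the slot of epoch $e$ and any subinterval $I\subseteq I_e$, the left side of (3) is at most
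$$\min\big\{\mu_e(I),\sqrt{L\mu_e(I)}+L\big\}\le2\sqrt{L\mu_e(I)}.$$
Applying (3) to the all-ones vector gives $\mu_e(I_e)\le3q_e|I_e|+2L\le p_e\nu_e$, where $\nu_e=|I_e|+2L/p_e$. Lemma 5 therefore yields
$$\Big|\sum_{t\in I_e}w_ty_t(Z_{t,j_e}-q_e)\Big|\le20J\|w\|_{I_e}\sqrt{Lp_e\nu_e}\tag{12}$$
for every test vector $y$ in Definition 2. The bound holds for every $w$, including those that depend on the coins.

We apply (12) as follows.

- For $N_1'$, use $w=1$ with column $j_e$, and use $w=r_{\cdot,j}$ with column $j$ for each $j$.
- For $N_2$, use $w=x_{\cdot,j_e}/q_e$ with column $j_e$.
- For $N_3$, use the constant $w=\beta/q_e\le8J$ with the all-ones vector.

By (10) and (11), the phase contributes to $N_1'+N_2+N_3$ at most
$$CJ^2\sum_e\sqrt{L(p_e+V_e)\nu_e}\le CJ^2\sqrt{L\sum_e(p_e+V_e)\sum_e\nu_e}\le C'J^2L\sqrt{KT},$$
where the last step uses (9). Summing over phases gives
$$N_1'+N_2+N_3\le C'J^2L\sqrt{KT}\,(1+V).\tag{13}$$

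The constants in (8) and (13) do not depend on $\eta$. The negative term in Proposition 1 is $(C_1/50)J^2L\sqrt{KT}\,(V+W_i)$. For large $C_1$, it cancels all multiples of $V$ and $W_i$. What remains is $O(J^5L\sqrt{KT})$. ∎

### C.3 Proof of Theorem 1 and Corollary 1

If $T<4K$, the bound $\mathrm{Reg}\le T$ suffices. Otherwise, generate $u$ and $v$ from independent seeds and apply Proposition 2. It remains to verify regularity.

There are at most $16T^5$ tests in (3). Given $u$, the left side of (4) is a sum of functions of the individual $v_t$. Its mean under uniform coins is at most $KT/m\le1$, since inverse transform sampling misses each probability by at most $1/m$. Under independent uniform coins, Bernstein's inequality shows that each test fails with probability at most $2e^{-L/2}$.

Gopalan, Kane and Meka (2015) give an explicit generator into $[m]^T$ with seed length $O(\log(mT/\zeta)(\log\log(mT/\zeta))^2)$. It preserves, to within $\zeta$, the probability of every generalized halfspace $\{\sum_tf_t(u_t)\ge\theta\}$, for arbitrary real functions $f_t$. Take $\zeta=\delta/(100T^5)$ and $L=2\ln(1/\zeta)$. Each test then fails with probability at most $4\zeta$. A union bound proves the first assertion of Theorem 1.

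For the second assertion, make each of $u$ and $v$ uniform and $\kappa$-wise independent, with $\kappa\ge4$ even. Random polynomials over the field of size $m$ do this with $O(\kappa\log T)$ bits. Bellare and Rompel (1994) show that a sum $X$ of $\kappa$-wise independent $[0,1]$ variables satisfies
$$\mathbb P(|X-\mathbb EX|\ge A)\le8\Big(\frac{\kappa\,\mathbb EX+\kappa^2}{A^2}\Big)^{\kappa/2}.$$
For $L\ge\kappa$, each test therefore fails with probability at most $8(\kappa/L)^{\kappa/2}$. Take $\kappa=2\lceil12/\epsilon\rceil$ and $L=\kappa(136T^6)^{2/\kappa}=O_\epsilon(T^{\epsilon/2})$. This proves Theorem 1.

For Corollary 1, use blocks of $n=\lceil\log_2T\rceil$ bits. Their conditional min-entropy is at least $\alpha n$, where $\alpha=\log_2(2/(1+\gamma))$. Run the first algorithm of Theorem 1 with $\delta=2^{-C_\alpha n}/T$, taking its seed from the condenser output. This requires $O_\gamma((\log\log T)^2)$ blocks. The regret bound fails with probability at most $2^{C_\alpha n}\delta+2^{-n}\le2/T$, and $\mathrm{Reg}\le T$ always. ∎

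### C.4 Proof of Theorem 2

The lower bound follows from Lemma 1(a) and (b). For the upper bound, set
$$\Delta=g+3+2^{-k}T\ln(T+1).$$
It suffices to prove $\mathcal R\le CJ^5\sqrt{KT\Delta}$. This is immediate if $\Delta>T/(4K)$. Otherwise, take the admissible parameters $\beta=\sqrt{\Delta/(KT)}$ and $\eta=\beta/(7200J^4)$.

The learner rounds observed losses down to multiples of $1/T$, which costs at most $1$ in regret. There are then $(T+1)^{KT}$ possible tables and $(T+1)^T$ possible columns. For each seed $s$, draw an independent, uniformly random pair $\omega_s=(u,v)$. We show that some realization of this lookup table works for all losses and sources.

**The learner's terms.** Fix $\ell$ and write $N=N_1+N_2+N_3$. Under uniform coins, the increment of $N$ in round $t$ has conditional mean at most $1/T$. By (2), given the past it lies in an interval of length at most $1+32J+8J\le41J$. Hoeffding's lemma gives $\mathbb Ee^{X_\ell}\le1$ for
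$$X_\ell=\beta K(N-1)-211J^2\beta^2K^2T.$$

**The comparator's term.** A *schedule* $\sigma$ partitions $[T]$ into $|\sigma|$ intervals and assigns to each a slot of density at least $\lambda=\beta/(8J)$. Let $B_t$ be the slot assigned at time $t$, and let $q_t$ be its density. For a column $y$, define
$$D(y,\sigma)=\sum_t\frac{y_t(\mathbf 1\{u_t\in B_t\}-q_t)-\beta}{q_t}.$$
For fixed $y$ and $\sigma$, the variables $Y_t=\lambda y_t(\mathbf 1\{u_t\in B_t\}-q_t)/q_t$ are independent, centered and at most $1$. Hence
$$\mathbb Ee^{Y_t}\le1+\lambda^2/q_t\le e^{\lambda\beta/q_t},$$
and so $\mathbb Ee^{\lambda D(y,\sigma)}\le1$.

There are at most $(8T^3)^n$ schedules with $n$ intervals, and $e^{3J}\ge16T^3$. Summing over schedules shows that
$$X_y'=\max_\sigma\{\lambda D(y,\sigma)-3J|\sigma|\}$$
satisfies $\mathbb Ee^{X'_y}\le1$. By (2), the epochs of arm $i$ form a schedule. Lemma 3 therefore gives
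$$D_i\le\frac{8J}\beta\Big(3J(1+3W_i)+X'_{\ell_{\cdot,i}}\Big).$$

**Fixing the lookup table.** Apply Lemma 6 to the families $\{X_\ell\}$ and $\{X'_y\}$. With positive probability, every $(b,k)$-source satisfies
$$\mathbb E[(X_\ell)_+]\le K\Delta\quad\text{for all }\ell,\qquad \mathbb E[(X'_y)_+]\le\Delta\quad\text{for all }y.$$
Fix such a realization. In Proposition 1, the negative term equals $72J^2(V+W_i)/\beta$, which cancels the multiple of $W_i$ in the bound on $D_i$. Thus, on every seed,
$$\mathrm{Reg}_+\le C\Big(\frac{J^5}\beta+J^2\beta KT\Big)+\frac{(X_\ell)_+}{\beta K}+\frac{8J\,(X'_{\ell_{\cdot,i}})_+}\beta.$$
The best arm $i$ depends on $\ell$ but not on the seed. Taking expectations gives
$$\mathbb E[\mathrm{Reg}_+]\le C\Big(\frac{J^5+J\Delta}{\beta}+J^2\beta KT\Big)\le C'J^5\sqrt{KT\Delta}.\qquad∎$$
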